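\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\Sc}{\leq_{\textnormal{Scott}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\Th}{Th}

\title{Learning Structures from Text:\\ Complete Classes and Equivalence Relations}
\author{Claude}
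\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of structures is known to be learnable from text exactly when it has a Scott-continuous embedding into one particular class of equivalence structures. We determine all countable classes that can play this role: they are the learnable ones containing a chain of copies in which infinitely many isomorphism types occur densely. The criterion extends to equivalence relations and answers a question of Bazhenov, Fokina, Rossegger, Soskova, and Vatev. We also give model-theoretic characterizations of Scott-continuous reducibility to the benchmark Borel equivalence relations.
\end{abstract}

\section{Introduction}

In the model of inductive inference proposed by Putnam~\cite{Putnam} and Gold~\cite{Gold}, a learner reads an infinite stream of facts about an unknown object and has to settle on a correct name for it. The stream is an \emph{informant} if it contains both positive and negative facts, and a \emph{text} if it contains only the positive ones.

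Fokina, K\"otzing, and San Mauro~\cite{FKS} applied this model to isomorphism types of equivalence structures. For arbitrary countable families of structures, learnability from informant was characterized by infinitary $\Sigma_2$ sentences in~\cite{BFS}, and by continuous reducibility to the relation $E_0$ of eventual agreement in~\cite{BCS}. Other criteria, sources of data, and equivalence relations have since been treated in~\cite{BCJSS,CMS,FL}.

Learning from text was characterized by Bazhenov, Fokina, Rossegger, Soskova, and Vatev~\cite{BFRSV}. Along with a syntactic criterion, they found a class $\tilde\E$ of equivalence structures such that
\begin{itemize}
\item[($\dagger$)] a countable family is $\TxtEx$-learnable if and only if it has a Scott-continuous embedding into $\tilde\E$.
\end{itemize}
They noted that nothing seems to single out $\tilde\E$, called the classes that can replace it \emph{$\TxtEx$-complete}, and gave two more examples and one non-example. They also asked for a version of ($\dagger$) whose target is a familiar Borel equivalence relation~\cite[Question~1]{BFRSV}.

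\medskip

Our main result (Theorem~\ref{th:main}) extends ($\dagger$) from one target to all targets. Every learnable family is Scott-continuously reducible to an equivalence relation $E$ if and only if $E$ has a \emph{dense $\omega$-chain}, that is, an increasing $\Q$-indexed family of sets that meets infinitely many $E$-classes, each of them densely. In this case learnability is equivalent to the existence of a reduction whose values are attained on finite parts of the input.

In Section~\ref{sec:complete} we deduce a characterization of the $\TxtEx$-complete classes. We make it explicit for equivalence structures and show that in general it cannot be replaced by a Borel condition. Section~\ref{sec:app} answers the question. No equivalence relation on $\Pow(\omega)$ can replace $\tilde\E$ in ($\dagger$), although there is one that works for all finite families. On the other hand, $E_0$ does replace $\tilde\E$ when each real is represented by its lexicographic initial segment. We also determine which families reduce to $E_0$, $E_1$, $E_2$, $E_3$, $Z_0$, $E_\infty$, and $E_{set}$ on $\Pow(\omega)$.

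Two earlier results are close to Theorem~\ref{th:main}. Jain, Kinber, and Wiehagen~\cite{JKW} used initial segments of the rationals to characterize the classes of languages that are complete under strong reductions. The idea of coding a learner into a dense order is theirs. We adapt it to a setting where a hypothesis stands for a whole isomorphism type, which must occupy a dense set of positions in the chain. Bazhenov, Ganchev, and Vatev~\cite{BGV} proved that $\{1+\eta,\eta+1\}$ is greatest under computable embeddings among the pairs that are Turing computably equivalent to $\{\omega,\omega^*\}$. This is a completeness theorem for one particular two-element target.

\section{The Formal Framework}

We work in the setting of~\cite{BFRSV}. Signatures are computable and relational, and they contain $=$ and $\neq$. The domain of a structure is a nonempty subset of $\omega$; other countable domains are coded into $\omega$ without comment. Let $Atm_+$ be the set of atomic sentences with constants from $\omega$. We identify a structure with its positive atomic diagram, which is a subset of $Atm_+$. Thus $\A\subseteq\B$ means that every positive atomic fact of $\A$ holds in $\B$.

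An injection $f$ acts on sets of facts by renaming the constants. We call $f\colon\dom\A\to\dom\B$ an \emph{embedding} if $f(\A)\subseteq\B$. So embeddings are injective homomorphisms, and they need not preserve negated relations.

Classes of structures are closed under isomorphism. The notation $\K=\{\A_i:i<\kappa\}$ means that the $\A_i$ represent the isomorphism types in $\K$ without repetition. We call $\kappa$ the \emph{size} of $\K$, and we call $\K$ \emph{countable} if $\kappa\leq\omega$.

\begin{definition}[\cite{BFRSV}]
A \emph{text} for $\Ss$ is an infinite sequence with range $\Ss$. A countable class $\{\A_i:i<\kappa\}$ is \emph{$\TxtEx$-learnable}, or simply \emph{learnable}, if there is a function $M\colon Atm_+^{<\omega}\to\kappa\cup\{?\}$ that converges to $i$ along every text for every copy of $\A_i$.
\end{definition}

We refer to the equivalence classes of an equivalence structure as \emph{blocks}. The structure $[\alpha_1:\beta_1,\dots,\alpha_n:\beta_n]$ consists of $\beta_k$ blocks of size $\alpha_k$ for each $k$. Put
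\[\tilde\E_\kappa=\{[\omega:\omega,\ i+1:\omega]:i<\kappa\},\qquad \tilde\E=\tilde\E_\omega.\]

A \emph{primitive positive} formula is an existentially quantified finite conjunction of atomic formulas. A $\Sigma^p_1$ formula is a countable disjunction of these. Up to logical equivalence, a $\Sigma^p_2$ sentence is a countable disjunction of sentences $\exists\bar x(\xi\wedge\neg\zeta)$, where $\xi$ and $\zeta$ are $\Sigma^p_1$.

\section{Scott-Continuous Reductions}\label{sec:scott}

Let $I$ be any set. A family $U\subseteq\Pow(I)$ is \emph{open} in the Scott topology if it is closed upwards and each of its members has a finite subset in $U$. A map $\Gamma$ between power sets is Scott-continuous exactly when
\[\Gamma(Z)=\bigcup\{\Gamma(D):D\subseteq Z\text{ finite}\}\quad\text{for all }Z.\]
In particular, such maps are monotone.

\begin{definition}
Let $E$ be an equivalence relation on a family $\mathcal X\subseteq\Pow(I)$. A \emph{reduction} of $\K$ to $E$ is a Scott-continuous map $\Gamma\colon\Pow(Atm_+)\to\Pow(I)$ that sends $\K$ into $\mathcal X$ and satisfies
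\[\A\cong\B\iff\Gamma(\A)\mathrel E\Gamma(\B)\qquad(\A,\B\in\K).\]
If one exists, we write $\K\Sc E$. The reduction is \emph{stable} if every $\Ss\in\K$ has a finite subset $D$ with $\Gamma(D)=\Gamma(\Ss)$.
\end{definition}

To give a reduction, it suffices to define a continuous map $f$ on the subspace $\K$. Indeed, $f$ has the Scott-continuous extension
\[\Gamma(Z)=\{x:(\exists\text{ finite }D\subseteq Z)(\forall\T\in\K)(D\subseteq\T\to x\in f(\T))\}.\]
When a class of structures is used as a target, the relation is isomorphism. Reductions are then the Scott-continuous embeddings of~\cite{BFRSV}.

\begin{theorem}[\cite{BFRSV}]\label{th:old}
A class $\K=\{\A_i:i<\omega\}$ is learnable if and only if $\K\Sc\tilde\E$, if and only if there are $\Sigma^p_2$ sentences $\psi_i$ such that $\A_j\models\psi_i$ holds exactly when $i=j$.
\end{theorem}

We also use a topological form of the locking sequence argument of Blum and Blum~\cite{BB}. Statements of this kind are known, see~\cite{dBY,BGS}, and we include the proof for completeness.

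\begin{proposition}\label{pr:lock}
A countable class $\K$ is learnable if and only if there are open sets $V_n\subseteq U_n\subseteq\Pow(Atm_+)$, $n\in\omega$, such that the differences $U_n\setminus V_n$ cover $\K$ and each of them meets at most one isomorphism type of $\K$.
\end{proposition}
\begin{proof}
Let $M$ learn $\K=\{\A_i:i<\kappa\}$. For $\sigma\in Atm_+^{<\omega}$ put
\[U_\sigma=\{Z:\ran\sigma\subseteq Z\},\qquad V_\sigma=\bigcup\{U_\tau:\tau\supseteq\sigma,\ M(\tau)\neq M(\sigma)\}.\]
If $\Ss\in\K$ lies in $U_\sigma\setminus V_\sigma$, then $M$ converges to $M(\sigma)$ on the texts for $\Ss$ that extend $\sigma$. Hence $\Ss\cong\A_{M(\sigma)}$. If $\Ss\in\K$ were in none of these differences, every finite sequence of facts from $\Ss$ could be extended within $\Ss$ so as to change the conjecture. Alternating such extensions with an enumeration of $\Ss$ would give a text on which $M$ diverges.

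Conversely, let $\A_{i_n}$ be the type that meets $U_n\setminus V_n$, with $i_n=0$ if there is none. On input $\sigma$, output $i_n$ for the least $n$ with $\ran\sigma\in U_n\setminus V_n$, and output $?$ if there is no such $n$. For a fixed open set and all long enough initial segments $\sigma$ of a text for $\Ss$, the set contains $\ran\sigma$ if and only if it contains $\Ss$. So the learner converges to $i_n$ for the least $n$ with $\Ss\in U_n\setminus V_n$.
\end{proof}

Taking preimages gives the following consequence.

\begin{corollary}\label{cor:pull}
Suppose that the field of $E$ is covered by countably many differences of open sets, each meeting at most one $E$-class. Then every countable class $\K\Sc E$ is learnable.
\end{corollary}

\section{Characterization of $\TxtEx$-Learnability}

\begin{definition}
A \emph{dense coloring} is a map $c\colon\Q\to\kappa$ such that $c^{-1}(i)$ is dense for every $i<\kappa$. A \emph{dense $\kappa$-chain} for $E$ is a family $(X_q)_{q\in\Q}$ in the field of $E$ such that, for some dense coloring $c\colon\Q\to\kappa$,
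\[q<r\ \Rightarrow\ X_q\subseteq X_r,\qquad X_q\mathrel E X_r\iff c(q)=c(r).\]
\end{definition}

In the next theorem, no definability assumption is made on $E$ or on its field.

\begin{theorem}\label{th:main}
Let $E$ be an equivalence relation on a family of sets, and let $2\leq\kappa\leq\omega$. The following are equivalent:
\begin{enumerate}[(1)]
\item A class of size at most $\kappa$ is learnable if and only if it has a stable reduction to $E$.
\item $\K\Sc E$ for every learnable class $\K$ of size at most $\kappa$.
\item $\tilde\E_\kappa\Sc E$.
\item $E$ has a dense $\kappa$-chain.
\end{enumerate}
\end{theorem}

Clearly (1) implies (2). Also (2) implies (3), because $\tilde\E_\kappa$ is a subclass of the learnable class $\tilde\E$. Three lemmas give the remaining implications.

\medskip
\textbf{(3)$\Rightarrow$(4).} By monotonicity, a reduction carries a dense $\kappa$-chain to a dense $\kappa$-chain. So it is enough to find one in $\tilde\E_\kappa$.

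\begin{lemma}\label{lem:chain}
Let $\A_i$, $i<\kappa$, be equivalence structures, each with an infinite block, and let $c\colon\Q\to\kappa$. There are copies $\Ss_q\cong\A_{c(q)}$ with $\Ss_q\subseteq\Ss_r$ for $q<r$.
\end{lemma}
\begin{proof}
In $\Ss_q$, let $\{r\in\Q:r<q\}\times\omega$ form one infinite block, and place the remaining blocks of $\A_{c(q)}$ inside $\{q\}\times\omega$. If $q<r$, then all elements of $\Ss_q$ lie in a single block of $\Ss_r$. Hence $\Ss_q\subseteq\Ss_r$.
\end{proof}

\textbf{(4)$\Rightarrow$(1).} We treat the two directions of the equivalence in (1) separately.

\begin{lemma}\label{lem:linear}
If $E$ has a dense $\kappa$-chain, then every learnable class of size at most $\kappa$ has a stable reduction to $E$.
\end{lemma}
\begin{proof}
Let $(X_q)$ be the chain and $c$ its coloring. Let $\K=\{\A_i:i<\lambda\}$ be learnable, with $\lambda\leq\kappa$. Take $U_n$ and $V_n$ from Proposition~\ref{pr:lock}, and choose $i_n$ so that all members of $\K$ in $U_n\setminus V_n$ are copies of $\A_{i_n}$. For $Z\subseteq Atm_+$ define
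\[s_n(Z)=\begin{cases}0&\text{if }Z\notin U_n,\\ 1&\text{if }Z\in U_n\setminus V_n,\\ 2&\text{if }Z\in V_n.\end{cases}\]

Let $W$ consist of the strings $\sigma1$ with $\sigma\in\{0,2\}^{<\omega}$, ordered lexicographically. No member of $W$ is a proper prefix of another. There is an order embedding $e\colon W\to\Q$ with
\[c(e(w))=i_{|w|-1}\qquad(w\in W).\]
To construct it, place the strings one at a time. The finitely many earlier choices confine $e(w)$ to a nonempty open interval, and that interval contains a point of the required color.

For $w\in W$ the set $O_w=\{Z:s_n(Z)\geq w(n)\text{ for all }n<|w|\}$ is open. Hence the map
\[\Gamma(Z)=\bigcup\{X_{e(w)}:w\in W,\ Z\in O_w\}\]
is Scott-continuous.

Fix $\Ss\in\K$. The sequence $s_0(\Ss),s_1(\Ss),\dots$ contains a $1$. Let $v\in W$ be its initial segment ending with the first $1$. Then $\Ss\in O_v$ and $\Ss\cong\A_{c(e(v))}$. Suppose that $\Ss\in O_w$ with $w\neq v$, and let $n$ be the first position where $w$ and $v$ differ. Since $w(n)\leq s_n(\Ss)=v(n)$, the string $w$ precedes $v$, and so $X_{e(w)}\subseteq X_{e(v)}$.

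It follows that $\Gamma(\Ss)=X_{e(v)}$. The color of $e(v)$ is the index of the isomorphism type of $\Ss$, so $\Gamma$ is a reduction. Finally, some finite $D\subseteq\Ss$ lies in $O_v$, and then $X_{e(v)}\subseteq\Gamma(D)\subseteq\Gamma(\Ss)$. Thus $\Gamma$ is stable.
\end{proof}

\begin{lemma}
A countable class with a stable reduction to $E$ is learnable.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a stable reduction of $\{\A_i:i<\lambda\}$. On input $\sigma$, output $i$ if $\Gamma(\ran\sigma)=\Gamma(\Ss)$ for some $\Ss\cong\A_i$, and output $?$ if there is no such $i$. At most one $i$ qualifies. Along a text for $\Ss$, stability and monotonicity give $\Gamma(\ran\sigma)=\Gamma(\Ss)$ from some point on.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{remark}
The proof of Lemma~\ref{lem:linear} is effective. If the learner and the coloring are computable and the sets $X_q\subseteq\omega$ are uniformly c.e., then it produces an enumeration operator.
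\end{remark}

\section{$\TxtEx$-Complete Classes}\label{sec:complete}

Following~\cite{BFRSV}, a class of size $\omega$ is \emph{$\TxtEx$-complete} if it is learnable and every learnable class reduces to it. For classes of structures, the chain condition has an algebraic form that does not refer to copies.

\begin{definition}
A family $(\A_i)_{i\in J}$ is \emph{divisible} if there is a nonempty set $F$ of embeddings between its members with the following property. For each $f\colon\A_i\to\A_j$ in $F$ and each $k\in J$, there are $g\colon\A_i\to\A_k$ and $h\colon\A_k\to\A_j$ in $F$ with $f=h\circ g$.
\end{definition}

\begin{theorem}\label{th:complete}
For a class $\K_0=\{\A_i:i<\omega\}$, the following are equivalent:
\begin{enumerate}[(1)]
\item A countable class $\K$ is learnable if and only if $\K\Sc\K_0$.
\item $\K_0$ is $\TxtEx$-complete.
\item $\K_0$ is learnable and has a dense $\omega$-chain.
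\item Each $\A_i$ satisfies a $\Sigma^p_2$ sentence that fails in all other $\A_j$, and $(\A_i)_{i\in J}$ is divisible for some infinite $J\subseteq\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\K_0\Sc\K_0$, (1) implies (2). The converse follows from Proposition~\ref{pr:lock} and Corollary~\ref{cor:pull}. Theorem~\ref{th:main} gives the equivalence of (2) and (3). In view of Theorem~\ref{th:old}, it remains to compare dense chains with divisible families.

Let $(\Ss_q)$ be a dense $\omega$-chain, and let $J$ index the types occurring in it. For each $q$, fix an isomorphism $u_q$ from $\Ss_q$ onto the appropriate $\A_i$. Let $F$ consist of the embeddings $u_r\circ u_q^{-1}$ for $q<r$. Every type from $J$ occurs between $q$ and $r$, so $F$ witnesses divisibility.

Conversely, let $F$ witness that $(\A_i)_{i\in J}$ is divisible, and let $k_1,k_2,\dots$ list each element of $J$ infinitely often. We attach a structure $\B_t$ to each dyadic rational $t\in[0,1]$. Start with any $f\colon\B_0\to\B_1$ in $F$. Before stage $n\geq1$, consecutive multiples of $2^{-(n-1)}$ are joined by maps in $F$. At stage $n$, factor each of these maps through $\A_{k_n}$ within $F$, and attach $\A_{k_n}$ to the midpoint.

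Composing the maps gives embeddings $f_{s,t}\colon\B_s\to\B_t$ for $s<t$. They do not depend on the stage at which they are computed, and $f_{t,u}\circ f_{s,t}=f_{s,u}$. Hence the copies $f_{t,1}(\B_t)$, $0<t<1$, increase with $t$. Their index set has the order type of $\Q$, and each type from $J$ occurs densely.
\end{proof}

For equivalence structures, the criterion can be read off from the sizes of the blocks. Below, $\sqcup$ denotes disjoint union, with no relations other than $\neq$ between the summands. Empty summands are allowed.

\begin{theorem}\label{th:eq}
Let $2\leq\kappa\leq\omega$. Pairwise non-isomorphic equivalence structures $\A_i$, $i<\kappa$, are the types of a dense $\kappa$-chain if and only if one of the following holds:
\begin{enumerate}[(a)]
\item Every $\A_i$ has an infinite block.
\item No $\A_i$ has an infinite block, and there are infinitely many $n$ such that every $\A_i$ has a block of size $n$.
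\item There are a finite $m\geq1$ and a finite, possibly empty, structure $\mathcal H$ such that every $\A_i$ has infinitely many blocks of size $m$, and its larger blocks form a copy of $\mathcal H$.
\end{enumerate}
Hence a learnable class of equivalence structures is $\TxtEx$-complete if and only if some infinite family of its types satisfies (a), (b), or (c).
\end{theorem}
\begin{proof}
Fix a dense coloring $c\colon\Q\to\kappa$. In case (a), apply Lemma~\ref{lem:chain}.

In case (b), choose pairwise disjoint infinite sets $N_r$, $r\in\Q$, of sizes common to all $\A_i$. Let $\C_r$ consist of one block of each size in $N_r$, the domains of the $\C_r$ being disjoint. Obtain $\R_q$ from $\A_{c(q)}$ by deleting one block of each size in $\bigcup_{r<q}N_r$. The blocks of $\R_q$ are finite, so $\R_q$ embeds into $\C_q$, and we may assume $\R_q\subseteq\C_q$. The structures
\begin{equation}\label{eq:sum}
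\Ss_q=\R_q\sqcup\bigsqcup_{r<q}\C_r
\end{equation}
increase with $q$, and $\Ss_q\cong\A_{c(q)}$.

In case (c), let each $\C_r$ have type $[m:\omega]$, and let $\R_q\subseteq\C_q$ be a copy of the part of $\A_{c(q)}$ formed by the blocks of size less than $m$. Use~\eqref{eq:sum} and add a fixed copy of $\mathcal H$.

Conversely, let $(\Ss_q)$ be a dense chain with types $\A_i$. If some $\Ss_q$ has an infinite block, then so does every later member, and (a) holds. Assume now that all blocks are finite.

Suppose that the block sizes in some $\Ss_q$ are unbounded. Given $n$, choose an element whose block in $\Ss_q$ has size at least $n$. The size of its block in $\Ss_r$ is a nondecreasing, bounded, integer-valued function of $r\in[q,q+1]$. It is therefore constant on a nonempty open interval. All types occur in that interval, so they share a block size that is at least $n$. This gives (b).

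Finally, suppose that each $\Ss_q$ has bounded block sizes. By density, a cardinal-valued isomorphism invariant that is nondecreasing along the chain is constant. This applies to the cardinality of the diagram. As the $\Ss_q$ are not all equal, they are all infinite. It also applies to the greatest $m$ such that infinitely many elements of $\Ss_q$ lie in blocks of size at least $m$. For this $m$, each $\Ss_q$ has infinitely many blocks of size $m$, and its larger blocks form a finite structure $\mathcal H_q$. We have $\mathcal H_q\subseteq\mathcal H_r$ for $q<r$. The cardinality of the finite diagram $\mathcal H_q$ is thus constant as well, so all $\mathcal H_q$ coincide and (c) holds.
\end{proof}

Mutual embeddability does not suffice for completeness. Take disjoint infinite sets $N_i$ of positive integers, and let $\A_i$ have one block of each size in $N_i$. These structures embed into one another. They form a learnable class, since having a block of size $\min N_i$ is a $\Sigma^p_2$ property. Yet by Theorems~\ref{th:main} and~\ref{th:eq}, even the pair $\tilde\E_2$ does not reduce to this class.

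For general structures, no Borel condition singles out the complete classes among the learnable ones.

\begin{theorem}\label{th:analytic}
In the Polish space of sequences of $\{\sim,<\}$-structures with domain $\omega$, the set of sequences that list a $\TxtEx$-complete class without repetition is $\boldsymbol\Sigma^1_1$-complete. Hardness is witnessed by a continuous map all of whose values list learnable classes.
\end{theorem}
\begin{proof}
By Theorems~\ref{th:old} and~\ref{th:complete}, $(\A_i)$ belongs to the set exactly when there exist distinguishing $\Sigma^p_2$ sentences, a dense coloring $c$ of $\Q$ by an infinite subset of $\omega$, and injections $f_q$ such that $f_q(\A_{c(q)})$ increases with $q$. These witnesses are coded by a real, and the conditions on them are Borel. So the set is $\boldsymbol\Sigma^1_1$.

The linear orders on $\omega$ that contain a copy of $\Q$ form a $\boldsymbol\Sigma^1_1$-complete set~\cite[Section~33]{Kechris}. For a linear order $L$ on $\omega$, write $L\cdot k$ for the ordered sum of $k$ copies of $L$, and put
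\[\A_i(L)=[\omega:\omega,\ i+1:\omega]\ \sqcup\ L\cdot(i+2)\ \sqcup\ \bigsqcup_{n\in\omega}L.\]
Here $\sim$ holds only within the first summand, and $<$ only within the others. The sequence $(\A_i(L))$ depends continuously on $L$. It lists a learnable class, since only $\A_i(L)$ has a $\sim$-block of size $i+1$.

Suppose that $\Q$ embeds into $L$, and fix a dense coloring $c\colon\Q\to\omega$. Let the $\C_r$ be disjoint copies of $L$, and choose $\R_q\subseteq\C_q$ of type $L\cdot(c(q)+2)$. Form the chain~\eqref{eq:sum} and add, on a disjoint set, the chain in $\tilde\E$ that Lemma~\ref{lem:chain} provides for $c$. The result is a dense $\omega$-chain, so the class is complete.

Conversely, a dense $\omega$-chain gives an embedding of $\A_j(L)$ into $\A_i(L)$ for some $j>i$. The image of $L\cdot(j+2)$ lies in one summand, so $L\cdot(j+2)$ embeds into $N=L\cdot(i+2)$. Thus $N+L$ embeds into $N$, and by induction so does $N+L\cdot k$ for every $k$. In particular $N+1+N$ embeds into $N$. Iterating this embedding and collecting the middle points gives a copy of $\Q$ in $N$. One of the finitely many consecutive copies of $L$ in $N$ contains an interval of that copy, so $\Q$ embeds into $L$.
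\end{proof}

\section{Applications}\label{sec:app}

We turn to Question~1 of~\cite{BFRSV}. For relations on the whole of $\Pow(\omega)$ the answer is negative. The proof combines Theorem~\ref{th:main} with the obstruction found by Gold~\cite{Gold}, an increasing sequence together with its union.

\begin{theorem}\label{th:no}
Let the field of $E$ be closed under unions of increasing sequences. If every learnable class reduces to $E$, then so does the non-learnable class $\mathfrak G=\{[n:\omega]:1\leq n\leq\omega\}$. In particular, there is no equivalence relation $E$ on $\Pow(\omega)$ such that the countable classes $\K\Sc E$ are exactly the learnable ones.
\end{theorem}
\begin{proof}
From a dense $\omega$-chain, choose pairwise inequivalent sets $X_1\subseteq X_2\subseteq\cdots$. Their union $X_\omega$ is equivalent to at most one of them. After deleting that term, we may assume it is equivalent to none. For $\Ss\in\mathfrak G$, let $\Gamma(\Ss)$ be the union of those $X_n$, $n<\omega$, for which $\Ss$ has $n$ distinct pairwise equivalent elements. This map is continuous and sends every copy of $[n:\omega]$ to $X_n$, for $1\leq n\leq\omega$. Hence $\mathfrak G\Sc E$.

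Suppose that a copy $\Ss$ of $[\omega:\omega]$ lies in a difference $U\setminus V$ of open sets. Some finite $D\subseteq\Ss$ lies in $U$. For large finite $n$ there is a copy $\T$ of $[n:\omega]$ with $D\subseteq\T\subseteq\Ss$, and then $\T\in U\setminus V$. By Proposition~\ref{pr:lock}, $\mathfrak G$ is not learnable.
\end{proof}

If points are identified with their sets of open neighborhoods, the theorem also covers relations on any $T_1$ space, and on any directed complete partial order with its Scott topology.

A positive answer therefore needs either a field that is not closed under increasing unions, or a restriction on the reductions. Both options can be realized. Consider the following relations.
\begin{itemize}
\item $E_0^{lex}$ is $E_0$, with each $x\in2^\omega$ represented by $\{y:y\leq_{lex}x\}\in\Pow(2^\omega)$.
\item $E_{dy}$ is defined on the subsets of $\Q$ that have a greatest element. It relates $X$ and $Y$ when $\max X-\max Y$ is a dyadic rational.
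\item $E_\infty$ is the universal countable Borel equivalence relation in its usual form, the orbit relation of the free group $F_2$ acting on $\Pow(F_2)$ by left translation.
\end{itemize}
Fix a homomorphism $\pi$ from $F_2$ onto the dense subgroup $\Lambda=\mathbb Z+\sqrt2\,\mathbb Z$ of $\mathbb R$, and fix distinct cosets $\Lambda_i$, $i\in\omega$, of $\Lambda$. For $t\in\mathbb R$ put $C_t=\{\gamma\in F_2:\pi(\gamma)<t\}$. These sets increase strictly with $t$, and $\gamma C_t=C_{t+\pi(\gamma)}$. Therefore
\begin{equation}\label{eq:cuts}
C_t\mathrel{E_\infty}C_u\iff t-u\in\Lambda.
\end{equation}

\begin{corollary}\label{cor:yes}
For a countable class $\K$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\K$ is learnable.
\item $\K\Sc E_0^{lex}$.
\item $\K\Sc E_{dy}$.
\item $\K$ has a stable reduction to $E_\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each of the three relations has a dense $\omega$-chain. For $E_\infty$ take the sets $C_t$ with $t\in\bigcup_i\Lambda_i$. For $E_{dy}$ take the sets $\{r\in\Q:r\leq q\}$, $q\in\Q$. For $E_0^{lex}$ take the union of $\omega$ many $E_0$-classes that contain no eventually constant sequence. There is a basic clopen subset of $2^\omega$ between any two points of this union, and on either side of each point. Every $E_0$-class meets every such clopen set, so the union is a densely colored copy of $\Q$.

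By Theorem~\ref{th:main}, (1) is equivalent to (4) and implies (2) and (3). Given a reduction to $E_0^{lex}$, close all of its values downwards. This preserves continuity and the values on $\K$. The new reduction $\Gamma$ is stable, because the greatest element of $\Gamma(\Ss)$ belongs to $\Gamma(D)$ for some finite $D\subseteq\Ss$. So (2) implies (1). Finally, each set $\{X\subseteq\Q:\max X=q\}$ is a difference of open sets, so (3) implies (1) by Corollary~\ref{cor:pull}.
\end{proof}

It remains to find out what reducibility to the usual benchmark relations on $\Pow(\omega)$ does express. Identify $\omega$ with $\omega\times\omega$ when speaking of columns. The relations $\mathrm{id}$, $E_0$, $E_1$, $E_2$, $E_3$, and $Z_0$ hold between $X$ and $Y$ when the set $Z=X\mathbin\triangle Y$, respectively, is empty, is finite, meets finitely many columns, satisfies $\sum_{n\in Z}\frac1{n+1}<\infty$, has only finite columns, and has density zero. The relation $E_{set}$ holds when $X$ and $Y$ have the same set of columns.

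For a tuple $\bar a$ of distinct elements of $\A$, its \emph{positive type} $\tp(\A,\bar a)$ is the set of primitive positive formulas that it satisfies. A structure \emph{realizes} this type if it has a tuple with exactly the same positive type. We write $\Th_+(\A)$ for the positive type of the empty tuple.

\begin{theorem}\label{th:bench}
Let $\K=\{\A_i:i<\kappa\}$ be countable.
\begin{enumerate}[(a)]
\item Let $E$ be one of $\mathrm{id},E_0,E_1,E_2,E_3,Z_0$. Then $\K\Sc E$ if and only if the theories $\Th_+(\A_i)$ are pairwise distinct.
\item $\K\Sc E_\infty$ if and only if $\K$ reduces to some equivalence relation on $\Pow(\omega)$ with countable classes, if and only if each $\A_i$ realizes a positive type that no other $\A_j$ realizes.
\item $\K\Sc E_{set}$ if and only if no two of the $\A_i$ realize the same set of positive types.
\end{enumerate}
\end{theorem}

The proof uses generic copies, a standard tool for pullback theorems (cf.~\cite{LE}). We may assume that the structures $\A$ and $\B$ below have coinfinite domains. Let $S_\infty$ be the Polish group of permutations of $\omega$. A \emph{condition} is a finite partial injection $p$ from $\omega$ to $\omega$, and $[p]=\{g\in S_\infty:p\subseteq g\}$. If $\Gamma$ is Scott-continuous, then $\{g:x\in\Gamma(g(\A))\}$ is open for each $x$.

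Let $p$ and $q$ be conditions, and let $\bar a$ list $\dom p\cap\dom\A$. We write $(\A,p)\preceq(\B,q)$ if $\ran p=\ran q$, the tuple $\bar b=q^{-1}(p(\bar a))$ lists $\dom q\cap\dom\B$, and $\tp(\A,\bar a)\subseteq\tp(\B,\bar b)$. The next lemma depends on the fact that a copy may leave numbers out of its domain.

\begin{lemma}\label{lem:transfer}
Let $(\A,p_0)\preceq(\B,q_0)$ and $q\supseteq q_0$. There is a condition $p\supseteq p_0$ with $\ran p=\ran q$ such that, for all $g\in[p]$, each finite subset of $g(\A)$ is contained in $h(\B)$ for some $h\in[q]$.
\end{lemma}
\begin{proof}
Let $\bar a$ and $\bar b$ be the tuples associated with $p_0$ and $q_0$. Write $\A$ as an increasing union of finite sets $D_k$, each mentioning all entries of $\bar a$. Since $\neq$ is atomic, the inclusion of types gives injections $e_k$, defined on the constants of $D_k$, with $e_k(\bar a)=\bar b$ and $e_k(D_k)\subseteq\B$.

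Put $Y=\dom q\cap\dom\B$. Passing to a subsequence once for each element of this finite set, we may assume that every $y\in Y$ is of one of two kinds:
\begin{itemize}
\item there is $a_y$ such that $e_k(a_y)=y$ for all $k$;
\item for each $a$, the equation $e_k(a)=y$ holds for only finitely many $k$.
\end{itemize}
Let $Y_0$ be the set of elements of the first kind. It contains the entries of $\bar b$, and for these the $a_y$ are the corresponding entries of $\bar a$. Hence $p_0\cup\{(a_y,q(y)):y\in Y_0\}$ is a condition whose range lies in $\ran q$. Extend it to a condition $p$ with range $\ran q$, taking all new arguments outside $\dom\A$.

Let $g\in[p]$ and let $D\subseteq\A$ be finite. Choose $k$ so that $D\subseteq D_k$ and $e_k(a)\notin Y\setminus Y_0$ for every constant $a$ of $D$. Consider the pairs $(e_k(a),g(a))$ for these constants. If $a=a_y$ for some $y\in Y_0$, the pair is $(y,q(y))$. Otherwise $e_k(a)\notin\dom q$; moreover $a\notin\dom p$, so $g(a)\notin\ran q$. Thus these pairs together with $q$ form a condition. Any permutation $h$ extending it satisfies $g(D)=h(e_k(D))\subseteq h(\B)$.
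\end{proof}

\begin{lemma}\label{lem:generic}
Let $\Gamma\colon\Pow(Atm_+)\to\Pow(\omega)$ be Scott-continuous. Suppose that $\{g:\Gamma(g(\A))=X\}$ is dense in $[p_0]$, and let $\bar a$ list $\dom p_0\cap\dom\A$. Then every $\B$ that realizes $\tp(\A,\bar a)$ has a copy $\Ss$ with $\Gamma(\Ss)=X$.
\end{lemma}
\begin{proof}
The sets $\{g:x\in\Gamma(g(\A))\}$ are open, so density gives $\Gamma(g(\A))\subseteq X$ for all $g\in[p_0]$. Let $\bar b$ realize the type in $\B$. Choose a condition $q_0$ with $\ran q_0=\ran p_0$ and $q_0(\bar b)=p_0(\bar a)$, whose other arguments lie outside $\dom\B$. Then $\preceq$ holds between $(\A,p_0)$ and $(\B,q_0)$ in both directions.

Apply Lemma~\ref{lem:transfer} to $(\B,q_0)\preceq(\A,p_0)$ and the trivial extension $p_0$ of $p_0$. The resulting condition extends $q_0$ and has the same range, so it is $q_0$. By continuity, $\Gamma(h(\B))\subseteq X$ for all $h\in[q_0]$.

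Now let $x\in X$ and $q\supseteq q_0$. Take $p\supseteq p_0$ from Lemma~\ref{lem:transfer}, and $g\in[p]$ with $\Gamma(g(\A))=X$. Then $x\in\Gamma(D)$ for some finite $D\subseteq g(\A)$, so $x\in\Gamma(h(\B))$ for some $h\in[q]$. Hence, for each $x\in X$, the open set $\{h:x\in\Gamma(h(\B))\}$ is dense in $[q_0]$. By the Baire category theorem, some $h\in[q_0]$ lies in all these sets, and $\Gamma(h(\B))=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bench}]
(a) Each of the six relations has the form $\|X\mathbin\triangle Y\|=0$, where $\|\cdot\|\colon\Pow(\omega)\to[0,\infty]$ is monotone and subadditive, and each set $\{Z:\|Z\|<\varepsilon\}$ with $\varepsilon>0$ is a countable union of Scott-closed sets. For the first four relations, let $\|Z\|$ be $0$ if $Z\mathrel E\emptyset$ and $\infty$ otherwise. For $E_3$, let $\|Z\|=2^{-k}$ if the first infinite column of $Z$ is the $k$-th, and $\|Z\|=0$ if there is none. For $Z_0$, take the upper density.

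Let $\Gamma$ be a reduction, and let $\A,\B\in\K$ satisfy $\Th_+(\A)=\Th_+(\B)$. Fix $\varepsilon>0$. For every $h$ we have $\|\Gamma(h(\B))\setminus\Gamma(\B)\|=0$. By the Baire category theorem, there are a Scott-closed set $C\subseteq\{Z:\|Z\|<\varepsilon\}$ and a condition $q$ such that $\Gamma(h(\B))\setminus\Gamma(\B)\in C$ for all $h\in[q]$.

Apply Lemma~\ref{lem:transfer} to $(\A,\emptyset)\preceq(\B,\emptyset)$ and $q$, and take $g\in[p]$. Every finite subset of $\Gamma(g(\A))\setminus\Gamma(\B)$ lies in $C$, and hence so does the whole set. Therefore
\[\|\Gamma(\A)\setminus\Gamma(\B)\|\leq\|\Gamma(\A)\setminus\Gamma(g(\A))\|+\|\Gamma(g(\A))\setminus\Gamma(\B)\|<\varepsilon.\]
Since $\varepsilon$ was arbitrary and the roles of $\A$ and $\B$ are symmetric, $\Gamma(\A)\mathrel E\Gamma(\B)$. So $\A\cong\B$.

Conversely, list the primitive positive sentences as $\theta_k$, $k\in\omega$. In each of the six cases there are pairwise disjoint sets $N_k$ with $\|N_k\|>0$. If the theories are distinct, then $\Ss\mapsto\bigcup\{N_k:\Ss\models\theta_k\}$ is a reduction.

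\smallskip
(b) Let $\Gamma$ reduce $\K$ to a relation with countable classes, and let $\A\in\K$. The map $g\mapsto\Gamma(g(\A))$ has countably many values, so some value $X$ is taken on a set that is dense in some $[p_0]$. If $\B\in\K$ realizes the type given by Lemma~\ref{lem:generic}, then a copy of $\B$ is also sent to $X$. Hence $\B\cong\A$.

Now suppose that $\A_i$ is the only member of $\K$ that realizes the positive type $t_i=\{\theta_{i,j}:j\in\omega\}$. We construct a reduction to $E_\infty$. Let $(i_n,\bar a_n)$, $n\in\omega$, list all pairs in which $i_n<\kappa$ and $\bar a_n$ is a tuple of distinct numbers whose length is the arity of $t_{i_n}$. Repetitions are allowed. A tuple that is not contained in $\dom\Ss$ is regarded as satisfying no formula in $\Ss$.

For $\Ss\in\K$ define $s_n(\Ss)$ in the ordered set $0<1<\dots<\omega<\top$ as follows. Put $s_n(\Ss)=\top$ if $\bar a_n$ satisfies in $\Ss$ a primitive positive formula outside $t_{i_n}$. Otherwise let $s_n(\Ss)$ be the least $j$ such that $\bar a_n$ does not satisfy $\theta_{i_n,j}$, or $\omega$ if there is no such $j$. For $j\neq\omega$, the set $\{\Ss:s_n(\Ss)\geq j\}$ is open in $\K$. Moreover, $s_n(\Ss)=\omega$ exactly when $\bar a_n$ has positive type $t_{i_n}$ in $\Ss$. For each $\Ss\in\K$ this happens for some $n$, and it implies $\Ss\cong\A_{i_n}$.

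For finite strings $\sigma$ over $\{0,1,\dots\}\cup\{\top\}$, we choose nonempty open intervals $J_\sigma$ and reals $r_\sigma$ by recursion. Start with $J_\emptyset=(0,1)$. Given $J_\sigma$, pick $r_\sigma\in J_\sigma\cap\Lambda_{i_{|\sigma|}}$ and subintervals of $J_\sigma$ with
\[J_{\sigma0}<J_{\sigma1}<\dots<r_\sigma<J_{\sigma\top},\qquad\lim_{j\to\infty}\inf J_{\sigma j}=r_\sigma.\]
Put $\rho(\Ss)=r_\sigma$, where $\sigma$ is the part of $s_0(\Ss),s_1(\Ss),\dots$ before the first $\omega$. Then $\rho(\Ss)\in\Lambda_i$ if and only if $\Ss\cong\A_i$. By~\eqref{eq:cuts}, it remains to show that $\Ss\mapsto C_{\rho(\Ss)}$ is continuous. For this it suffices that $\{\Ss:\rho(\Ss)>u\}$ be open in $\K$ for every real $u$.

Let $\rho(\Ss)=r_\sigma>u$, with $\sigma$ as above. Choose a finite $j$ such that $J_\tau$ lies above $u$, where $\tau=\sigma j$. The structures $\T\in\K$ with $s_n(\T)\geq\tau(n)$ for all $n<|\tau|$ form an open neighborhood of $\Ss$. Consider such a $\T$. If equality holds for all $n<|\tau|$, then $\rho(\T)\in J_\tau$. Otherwise let $n$ be least with $s_n(\T)>\tau(n)$. Then $\rho(\T)$ equals $r_{\tau\upharpoonright n}$ if $s_n(\T)=\omega$, and lies in $J_{(\tau\upharpoonright n)s_n(\T)}$ if not. Either way it lies above $J_{\tau\upharpoonright(n+1)}\supseteq J_\tau$. In all cases $\rho(\T)>u$.

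\smallskip
(c) Let $\Gamma$ reduce $\K$ to $E_{set}$, and let $\A,\B\in\K$ realize the same positive types. A column $X$ of $\Gamma(\A)$ is a column of every $\Gamma(g(\A))$. So for some $n$, the set of $g$ for which $X$ is the $n$-th column of $\Gamma(g(\A))$ is somewhere dense. Lemma~\ref{lem:generic}, applied to the $n$-th column of $\Gamma$, gives a copy $\Ss$ of $\B$ such that $X$ is a column of $\Gamma(\Ss)$. Then $X$ is a column of $\Gamma(\B)$. By symmetry, $\Gamma(\A)\mathrel{E_{set}}\Gamma(\B)$, and so $\A\cong\B$.

For the converse, let $\Gamma(\Ss)$ have one column that is always empty and one column for each tuple $\bar a$ of distinct numbers. The latter contains the codes of the formulas in $\tp(\Ss,\bar a)$ if $\bar a$ lies in $\dom\Ss$, and is empty otherwise. This map is continuous, and its nonempty columns are exactly the positive types realized in $\Ss$.
\end{proof}

Our last application shows that the infinite class in Theorem~\ref{th:no} cannot be replaced by a finite one. Extend $E_{dy}$ to a Borel equivalence relation $E_{dy}^*$ on all of $\Pow(\Q)$ by making each set without a greatest element equivalent only to itself.

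\begin{proposition}
A class $\K$ of finite size is learnable if and only if $\K\Sc E_{dy}^*$.
\end{proposition}
\begin{proof}
One direction follows from Corollary~\ref{cor:yes}. For the other, let $\Gamma$ be a reduction. A finite intersection of differences of open sets is again such a difference. So by Proposition~\ref{pr:lock}, it suffices to show that each pair $\{\A,\B\}$ of non-isomorphic members of $\K$ is learnable.

If $\Th_+(\A)\neq\Th_+(\B)$, then an open set and its complement separate the copies of $\A$ from those of $\B$, and the pair is learnable. Suppose that the theories agree. If $\Gamma(\A)$ had no greatest element, then $\Gamma$ would be constant on the copies of $\A$. Lemma~\ref{lem:generic} with $p_0=\emptyset$ would give a copy of $\B$ with the same value, which is impossible. The same applies to $\Gamma(\B)$. Thus $\Gamma$ reduces the pair to $E_{dy}$, and Corollary~\ref{cor:yes} applies.
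\end{proof}

\section{Further Discussion}

Theorem~\ref{th:main} describes the relations to which all learnable classes reduce. We decided whether only learnable classes reduce to such a relation in two cases: for countable classes of structures (Theorem~\ref{th:complete}), and for fields closed under increasing unions (Theorem~\ref{th:no}). For other fields, when the reductions are not required to be stable, we have only the sufficient condition of Corollary~\ref{cor:pull}.

\begin{question}
For which Borel equivalence relations $E$ on Borel subsets of $\Pow(\omega)$ is every countable class $\K\Sc E$ learnable?
\end{question}

\end{document}
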